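# Iterated Elementary Closures in Fixed Dimension: Exponential Size and Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bockmayr and Eisenbrand proved that, in fixed dimension, the elementary closure of a rational polyhedron has polynomially many facets and can be computed in polynomial time. The same holds after any fixed number of rounds, and for the integer hull. We show that both properties fail for the closures in between. We construct polytopes in $\mathbb R^{144}$, given by a fixed number of inequalities of size $O(n)$, whose $t$-th closure has more than $2^n$ facets for some $t=2^{O(n)}$. We then prove that, in a sufficiently large fixed dimension and with a fixed number of inequalities, it is EXPTIME-hard to decide whether the Chvátal rank of a polytope is at most a given binary number. In that dimension no polynomial algorithm computes the Chvátal rank. This conclusion needs no complexity assumption.

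## 1 Introduction

An integer program asks for the maximum of a linear function over the integer points of a rational polyhedron $P=\{x\mid Ax\le b\}$, or equivalently over their convex hull $P_I$. The method of Gomory (1958) approaches $P_I$ from outside. If $c$ is integral and $c^\top x\le\delta$ holds on $P$, then $c^\top x\le\lfloor\delta\rfloor$ is a *cutting plane*. All cutting planes together define the *elementary closure* $P'$. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. This sequence reaches $P_I$ (Chvátal 1973, Schrijver 1980), and the number of rounds it takes is the *Chvátal rank* of $P$.

In fixed dimension, both ends of the sequence are tractable. The integer hull has polynomial size and can be constructed in polynomial time (Lenstra 1983, Cook, Hartmann, Kannan & McDiarmid 1992). Bockmayr & Eisenbrand (1999) proved the same for $P'$, and hence for $P^{(t)}$ with $t$ fixed. When their theorem is iterated, however, the degree of the polynomial grows with $t$, and the rank can be exponential already in the plane (Chvátal 1973). This leaves two questions. Does a single polynomial bound the size of all closures of $P$? Can one find the outcome of the procedure, for instance the rank, much faster than by running it?

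Earlier work explains why the procedure can be slow. Conforti, Del Pia, Di Summa, Faenza & Grappe (2015) characterize the integral polyhedra that have relaxations of unbounded rank. Bogart, Raymond & Thomas (2010) show that in dimension three it can take exponentially many rounds just to generate the facet normals of $P_I$. Neither result makes an individual closure large. The published hardness results known to us let the dimension vary. They concern separation over $P'$ (Eisenbrand 1999), emptiness of $P'$ (Cornuéjols, Lee & Li 2020), and integer programming over polytopes of rank one (Del Pia 2026). In fixed dimension, the closest result concerns a different operator: Bhardwaj & Narayanan (2026) give tetrahedra whose first *split* closure has exponentially many facets. For the elementary closure, the theorem of Bockmayr and Eisenbrand excludes such an example for any bounded number of rounds.

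We answer both questions in the negative. First, there are polytopes in $\mathbb R^{144}$ with a fixed number of inequalities whose closures have exponentially many facets after exponentially many rounds (Theorem 9). Second, in a sufficiently large fixed dimension it is EXPTIME-hard to decide whether the rank is at most $t$, and also whether a given point lies in $P^{(t)}$, where $t$ is written in binary (Theorem 11). Every deterministic algorithm for these problems needs exponential time in the worst case.

Both results come from one simulation. Section 3 describes polytopes in which inequalities advance by a fixed amount per round. Section 4 makes this amount vary periodically. Section 5 uses such inequalities to execute programs that operate on finite sets of lattice points in the plane. Section 6 gives a program that produces a parabola, and Section 7 uses the points of the parabola as the tape of a Turing machine.

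Several ingredients have precedents. The polytopes of Section 3 generalize the triangles of large rank in Chvátal (1973). Certifying that a point survives a round by means of points from the preceding round is a technique of Chvátal, Cook & Hartmann (1989). That a short sequence of Minkowski sums and convex hulls of unions can produce a polygon with exponentially many vertices is known from Hrubeš & Yehudayoff (2021). Our task is to make the closure operator carry out such operations, in a prescribed order, with a fixed number of variables.

## 2 Notation and definitions

The *size* of a number or of an inequality system is its binary encoding length. We write $a^+=\max\{a,0\}$ and denote unit vectors by $e_j$. Sums of sets are Minkowski sums. The *support function* of a nonempty set $S$ is $\delta_S(c)=\sup\{c^\top z\mid z\in S\}$. The *epigraph* of $H:\mathbb R\to\mathbb R$ is $\operatorname{epi}H=\{(y,a)\mid a\ge H(y)\}$.

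We use the following consequence of Cramer's rule (Schrijver 1986, Theorem 10.2).

**Proposition 1.** *For every $d$ there is a constant $\kappa$ with the following property. A nonempty polyhedron in $\mathbb R^d$, defined by inequalities whose coefficients and right-hand sides are integers of absolute value at most $V\ge2$, is the sum of the convex hull of finitely many points and the cone of finitely many integral vectors, all of maximum norm at most $V^\kappa$.*

## 3 Polytopes over a triangle

For $x=(x_1,x_2)$ put $x_3=1-x_1-x_2$. Let $\Delta$ be the triangle $x_1,x_2,x_3\ge0$, and let $\mu(x)=3\min\{x_1,x_2,x_3\}$. On $\Delta$ we have $0\le\mu\le1$, and $\mu=1$ at the center $\bar x=(1/3,1/3)$.

For $c\in\mathbb R^d$ and real numbers $b\le h$, the *tent* $[c^\top z;\,b,h]$ is the condition
$$3\,c^\top z\le(1-\mu(x))\,b+\mu(x)\,h$$
on $(x,z)\in\Delta\times\mathbb R^d$. We call $b$ its *base* and $h$ its *height*. The tent is equivalent to the three linear inequalities
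$$c^\top z\le b/3+(h-b)\,x_k,\qquad k=1,2,3. \tag{1}$$
Nonnegative combinations of valid tents are valid. A valid tent remains valid if we increase its height, or increase its base up to its height.

One round lowers the height of an integral tent by two, until the base is reached.

**Proposition 2.** *Let $P\subseteq\Delta\times\mathbb R^d$ be a rational polytope and let $c\in\mathbb Z^d$. If $[c^\top z;\,b,h]$ is valid for $P$, then $[c^\top z;\,b',h']$ is valid for $P'$, where $b'=3\lfloor b/3\rfloor$ and $h'=\max\{b',\lfloor h\rfloor-2\}$.*

*Proof.* Since $b<b'+3$ and $h<h'+3$, there is a $\theta\in[0,1)$ such that $[c^\top z;\,b'+3\theta,h'+3\theta]$ is valid for $P$. By (1),
$$c^\top z-(h'-b')x_k\le b'/3+\theta,\qquad k=1,2,3.$$
All numbers here other than $\theta$ are integers, so rounding removes $\theta$. $\square$

For the converse we consider the *central sections*
$$R_t=\{z\mid(\bar x,z/3)\in P^{(t)}\}.$$
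On $R_t$, a tent that is valid for $P^{(t)}$ reads $c^\top z\le h$.

**Proposition 3.** *Let $P\subseteq\Delta\times\mathbb R^d$ be a rational polytope containing $\Delta\times\frac13B$, where $B$ is a nonempty polytope with vertices in $3\mathbb Z^d$. If*
$$c^\top z\le\max\{\delta_B(c),\ \lfloor\delta_{R_t}(c)\rfloor-2\}\qquad\text{for all }c\in\mathbb Z^d,$$
*then $z\in R_{t+1}$.*

*Proof.* Let $(a,c)$ be an integral vector and let $\delta$ be its maximum over $P^{(t)}$. We must show that $(a_1+a_2+c^\top z)/3\le\lfloor\delta\rfloor$. The polytope $\Delta\times\frac13B$ is integral and so satisfies the cutting plane. This settles the case $c^\top z\le\delta_B(c)$. In the other case we use $3\delta\ge a_1+a_2+\delta_{R_t}(c)$ and obtain
$$3\lfloor\delta\rfloor\ge\lfloor3\delta\rfloor-2\ge a_1+a_2+\lfloor\delta_{R_t}(c)\rfloor-2\ge a_1+a_2+c^\top z.\qquad\square$$

## 4 Inequalities that move at varying speed

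A *staircase* with parameters $\alpha,\pi,M,J\in\mathbb N_0$ is the function
$$\sigma(t)=\min_{j=0,\dots,J}\big((\alpha+j\pi-2t)^+-jM\big),\qquad t\in\mathbb N_0.$$
It is integer valued, nonincreasing and at least $-JM$. For $0<M<\pi$ it alternates between falling and standing still. A *moving inequality* in the variables $u$ has the form
$$g^\top u\le\Gamma(t),\qquad\Gamma(t)=\gamma-2t+\sum_{i\in I}\sigma_i(t), \tag{2}$$
where $g$ and $\gamma$ are integral and the $\sigma_i$ are finitely many staircases.

Fix finitely many moving inequalities, with disjoint index sets $I$, and a horizon $T$. A *chain* is a sequence of nonempty polyhedra $S_0,\dots,S_T$ such that $S_t$ satisfies all moving inequalities at time $t$, and
$$\delta_{S_{t+1}}(c)\le\lfloor\delta_{S_t}(c)\rfloor-2 \tag{3}$$
for $t<T$ and all integral $c\ne0$ with $\delta_{S_t}(c)<\infty$. We will construct a polytope whose closures enforce the moving inequalities and preserve a given chain.

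Let $W$ be a positive multiple of $3$ that is at least as large as all $M_i$ and $\pi_i$. Put $b=W\sum_iJ_i$, where the sum runs over all staircases. We assume that every moving inequality satisfies
$$\gamma-2T\ge2b. \tag{4}$$

Each staircase gets two new variables $w_i,s_i$, and we write $z=(u,w,s)$. Define the polygons
$$C_i(t)=\{(w_i,s_i)\mid 0\le w_i\le W,\ \ s_i\ge-J_iW,\ \ s_i+jw_i\le(\alpha_i+j\pi_i-2t)^+\text{ for }j=0,\dots,J_i\},$$
and let $C(t)=\{0\}\times\prod_iC_i(t)$. For large $t$, the polygon $C_i(t)$ is the convex hull of $(0,0)$, $(0,-J_iW)$ and $(W,-J_iW)$. Let $B$ be the corresponding final value of $C(t)$. Its vertices have coordinates in $3\mathbb Z$.

We lift a chain to the sets
$$\hat S_t=\Big\{(u,w,s)\ \Big|\ u\in S_t,\ \ w_i=M_i,\ \ s_i\le\sigma_i(t),\ \ g^\top u-\sum_{i\in I}s_i\le\gamma-2t\Big\},$$
where the conditions range over all staircases and all moving inequalities. For each staircase we take the tents
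$$[-w_i;\,0,0],\qquad[w_i;\,W,W],\qquad[s_i+jw_i;\,0,\alpha_i+j\pi_i]\quad(j\in\{0,J_i\}), \tag{5}$$
and for each moving inequality the tents
$$\Big[g^\top u-\sum_{i\in I}(s_i+j_iw_i);\ b,\ \gamma-\sum_{i\in I}j_iM_i\Big]\qquad(j_i\in\{0,J_i\}\text{ for }i\in I). \tag{6}$$

**Proposition 4.** *Assume (4), and let $S_0,\dots,S_T$ be a chain of polytopes. Let $P$ be a polytope defined by $x\in\Delta$, by (5) and (6), and by finitely many further integral tents $[c^\top z;\,b',h']$ with $\delta_{C(0)}(c)\le b'$ and $\delta_{\hat S_0}(c)\le h'$. Then $\Delta\times\frac13B\subseteq P$, and for $0\le t\le T$:*

*i. the tent $[g^\top u;\,b,\Gamma(t)]$ is valid for $P^{(t)}$, for every moving inequality;*

*ii. $\hat S_t\subseteq R_t$.*

*Proof.* The linear forms in (6) are at most $b$ on $C(0)$, and $B\subseteq C(0)$. Hence the linear form of every defining tent is at most its base on $B$. It is at most its height on $C(0)$ and on $\hat S_0$. This shows $\Delta\times\frac13B\subseteq P$ and $C(0)\cup\hat S_0\subseteq R_0$.

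By convex combination, (5) and (6) are valid for all intermediate integers $j$ and $j_i$. Apply Proposition 2 to each of these tents $t$ times. The heights of the tents for $s_i+jw_i$ become $(\alpha_i+j\pi_i-2t)^+$. By (4), the heights in (6) decrease by $2t$. Now choose each $j_i$ so that it attains the minimum in $\sigma_i(t)$, and add the corresponding tents. This proves i).

Next we show that $C(t)\subseteq R_t$. Consider one polygon, drop the index $i$, and write $\beta_j=(\alpha+j\pi-2t)^+$. The normals of its inequalities are, in cyclic order,
$$(-1,0),\ (0,1),\ (1,1),\ \dots,\ (J,1),\ (1,0),\ (0,-1).$$
Any two consecutive normals form a basis of $\mathbb Z^2$. The corresponding pairs of inequalities are tight at the points
$$(0,\beta_0),\quad\big(\beta_{j+1}-\beta_j,\ \beta_j-j(\beta_{j+1}-\beta_j)\big)\ \ (0\le j<J),\quad(W,\beta_J-JW),\quad(W,-JW),\quad(0,-JW).$$
These points belong to the polygon, because $(\beta_j)$ is a nonnegative convex sequence with differences in $[0,W]$.

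The support function of $C(t)$ at an integral $c$ is therefore a combination of the right-hand sides, with nonnegative integer multipliers that do not depend on $t$. From $t$ to $t+1$, each right-hand side either decreases by two or takes its final value. Thus
$$\delta_{C(t+1)}(c)\le\max\{\delta_B(c),\ \lfloor\delta_{C(t)}(c)\rfloor-2\}, \tag{7}$$
and Proposition 3 gives $C(t)\subseteq R_t$ by induction.

Finally, assume $\hat S_t\subseteq R_t$ and let $c=(c_u,c_w,c_s)$ be integral. For the moving inequality with index set $I$ and data $g_I,\gamma_I$, let $k_I\ge0$ be the least integer such that $m_i=c_{s,i}+k_I\ge0$ for all $i\in I$. With $\tilde c=c_u-\sum_Ik_Ig_I$ we have
$$c^\top z=\tilde c^\top u+\sum_Ik_I\Big(g_I^\top u-\sum_{i\in I}s_i\Big)+\sum_im_is_i+c_w^\top w.$$
All terms can be maximized over $\hat S_t$ simultaneously. Indeed, let $u$ maximize $\tilde c$ over $S_t$ and put $s_i=\sigma_i(t)$, which is feasible by (2). If $k_I>0$, then $m_i=0$ for some $i\in I$, and we decrease this $s_i$ until the constraint of $I$ is tight. Hence, at every time,
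$$\delta_{\hat S_t}(c)=\delta_{S_t}(\tilde c)+\sum_Ik_I(\gamma_I-2t)+\sum_im_i\sigma_i(t)+\sum_ic_{w,i}M_i.$$
All terms but the first are integral and nonincreasing in $t$. If $\tilde c\ne0$ or some $k_I>0$, we get $\delta_{\hat S_{t+1}}(c)\le\lfloor\delta_{\hat S_t}(c)\rfloor-2$.

Otherwise $c_u=0$, and $\delta_{\hat S_{t+1}}(c)$ is the value of $c$ at the point $u=0$, $w_i=M_i$, $s_i=\sigma_i(t+1)$. This point lies in $C(t+1)$, so (7) applies. In all cases the condition of Proposition 3 holds, and $\hat S_{t+1}\subseteq R_{t+1}$. $\square$

## 5 Simulating programs by closures

### 5.1 Programs and barriers

We consider programs with *registers* $X_1,\dots,X_r$, each holding a finite subset of $\mathbb Z^2$. For $Y\subseteq\mathbb Z^2$ and a positive integer $p$ let
$$\lfloor Y/p\rfloor=\{(y,\lfloor a/p\rfloor)\mid y\in\mathbb Z,\ (py,a)\in Y\}.$$
An *instruction* either *overwrites* its target $X_i$ with the set
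$$\big\lfloor(X_{j_1}+\dots+X_{j_k}+v)/p\big\rfloor,\qquad v\in\mathbb Z^2,\quad k\ge1,\quad p\ge4k, \tag{8}$$
or *appends* this set to $X_i$. The *inputs* $j_1,\dots,j_k$ need not be distinct, but they must differ from $i$ and from $r$. We call $X_r$ the *output register*. In connection with an instruction, $\sum_j$ denotes the sum over its inputs, with multiplicity.

A *program* consists of initial contents and a sequence of loops. A *loop* is a list of instructions together with a positive repetition count. One execution of an instruction is a *step*. We number the steps $1,\dots,\bar m$ and write $X_j^m$ for the content of $X_j$ after step $m$. The *shape* of a program comprises all its data except the coordinates of the initial points, the vectors $v$ and the repetition counts.

A point $(y,a)\in X_j$ will stand for an inequality $\xi_j+y\eta\le a$, up to an offset. Then (8) describes cutting planes. The closure contains many other cutting planes, and we control them with lower bounds on the registers.

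A *profile* is a convex function $H:\mathbb R\to\mathbb R$ that is integral on $\mathbb Z$ and affine between consecutive integers. A *barrier with bounds $K\le U$*, where $K$ and $U$ are positive integers, is a family of profiles $H_j^m$, $1\le j\le r$, $0\le m\le\bar m$, with the following properties.

**(B1)** We have $\bar m\le U$, all initial points and all vectors $v$ lie in $[-K,K]\times[-U,U]$, and $|H_j^m|\le U$ on $[-K,K]$.

**(B2)** We have $X_j^0\subseteq\operatorname{epi}H_j^0$, and $H_j^m=H_j^{m-1}$ unless step $m$ overwrites $X_j$.

**(B3)** Let step $m$ compute (8) with target $X_i$. For every integer $y\in[-K,K]$ there is a line through $(y,H_i^m(y))$ that lies weakly below both $\operatorname{epi}H_i^m$ and $\big(\sum_j\operatorname{epi}H_j^m+v\big)/p$.

Condition (B3) holds in particular if the second set is contained in the first. Since $(k+1)/p\le1/2$, condition (B1) implies that all points ever computed lie in $[-K,K]\times[-U,U]$.

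**Theorem 5.** *Fix a shape. Suppose we are given a program of this shape and a number $U$ such that the program has a barrier with bounds $K\le U$. Let $X$ and $H$ be the final content and the final profile of the output register. In time polynomial in $\log U$ one can compute integers $T,L$, an integral inequality system defining a polytope $P$, and a rational point $\hat z\notin P_I$, all of size $O(\log U)$, such that:*

*i. if $(0,-1)\in X$, then $P^{(T+L)}=P_I$;*

*ii. if $H\ge0$, then $\hat z\in P^{(T+L)}$;*

*iii. if $N$ points of $X$ are vertices of $\operatorname{epi}H$, then $P^{(T)}$ has at least $N$ facets.*

*The number of inequalities is bounded in terms of the shape. The number of variables is $r+3+2\sum(p-k)$, where the sum runs over the instructions.*

The proof takes the rest of this section. Constants in the $O$-notation depend only on the shape. We may assume that $U$ is large compared with these constants. The barrier is used in the analysis, but not in computing $P$.

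### 5.2 The moving inequalities

The variables are $u=(\eta,\xi_1,\dots,\xi_r)$. Step $m$ will take place in round $mD+1$. Overwriting is simulated by making the new inequalities so much stronger that they dominate the old ones. For this purpose let $\omega_j^m$ be $2U$ times the number of steps among $1,\dots,m$ that overwrite $X_j$. Then $\omega_j^m\le2U^2$, and by (B1) and (B2),
$$H_j^m-\omega_j^m\ \text{ is nonincreasing in }m\text{ on }[-K,K]. \tag{9}$$
Put
$$D=U^3,\qquad T=U^7,\qquad Z_j=2T+U^6\ \ (j<r),\qquad Z_r=2T+\omega_r^{\bar m}+2L+1.$$
Here $L\ge U^7$ is a power of $U$ whose exponent will be fixed in Section 5.4.

For a step $m$ with target $X_i$, let $G_m=v_2-p\,\omega_i^m+\sum_j\omega_j^m$. Thus $|G_m|=O(U^2)$. To step $m$ and time $t$ we attach the inequality
$$p(\xi_i-Z_i+2t)-\sum_j(\xi_j-Z_j+2t)+v_1\eta\ \le\ G_m+2|t-mD|. \tag{10}$$

All steps that execute the same instruction can be handled by one moving inequality. Let the loop of the instruction have length $\ell$ and repetition count $J+1$. The steps in question are $m_n=m_0+n\ell$ for $n=0,\dots,J$. Every pass through the loop increases the offsets $\omega$ by the same even amounts. Hence $G_{m_n}=G_{m_0}+2n\zeta$ for an integer $\zeta$ with $|\zeta|=O(U)$.

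Let $\sigma$ be the staircase with parameters $\alpha=2m_0D$, $\pi=2\ell D$, $M=\ell D-\zeta$ and $J$. The identity $2a^+=|a|+a$ gives
$$\min_n\big(G_{m_n}+2|t-m_nD|\big)=G_{m_0}-\alpha+2t+2\sigma(t).$$
Let $\sigma_0(t)=(2T-2t)^+$, which is a staircase with $\pi=M=J=0$. For $0\le t\le T$, the inequalities (10) of our instruction are together equivalent to
$$g^\top u:=p\xi_i-\sum_j\xi_j+v_1\eta\ \le\ \gamma-2t+2\sigma(t)+(p-k-2)\sigma_0(t), \tag{11}$$
where
$$\gamma=pZ_i-\sum_jZ_j+G_{m_0}-\alpha-2(p-k-2)T. \tag{12}$$
This is a moving inequality with $p-k$ staircases. In the notation of Section 4 we take $W=3U^4$, so that $b=O(U^5)$.

### 5.3 The chain

Let $m(t)$ be the element of $\{0,\dots,\bar m\}$ nearest to $t/D$, the smaller one in case of a tie. Then $|t-mD|\ge D/2$ for every step $m\ne m(t)$. Define
$$f_j^m(\eta)=\min_{y\in\mathbb Z,\ |y|\le K}\big(H_j^m(y)-y\eta\big),\qquad\varphi_j(\eta,t)=f_j^{m(t)}(\eta)+Z_j-\omega_j^{m(t)}-2t.$$
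By (B1) and (9),
$$\big|f_j^m(\eta)+K|\eta|\big|\le U,\qquad\varphi_j(\eta,t+1)\le\varphi_j(\eta,t)-2. \tag{13}$$
Let $S_t$ be the polyhedron of all $u$ that satisfy $\xi_j\le\varphi_j(\eta,t)$ for all $j$, and (10) for all steps.

**Proposition 6.** *The polyhedra $S_0,\dots,S_T$ form a chain.*

*Proof.* Fix $t$ and let $m=m(t)$. We first find, for every $\eta$, the componentwise largest point of $S_t$ with first coordinate $\eta$. If $m\ge1$, let $X_i$ be the target of step $m$, and put
$$F(\eta)=\frac1p\Big(\sum_jf_j^m(\eta)-v_1\eta+v_2\Big),\qquad\psi(\eta)=F(\eta)+\frac2p|t-mD|+Z_i-\omega_i^m-2t.$$
When all inputs take the values $\xi_j=\varphi_j(\eta,t)$, inequality (10) for step $m$ reads $\xi_i\le\psi(\eta)$. Define the *top point* over $\eta$ by
$$\xi_i=\min\{\varphi_i(\eta,t),\psi(\eta)\},\qquad\xi_j=\varphi_j(\eta,t)\quad(j\ne i).$$
For $m=0$, use $\varphi_j(\eta,t)$ in all coordinates. Every point of $S_t$ lies below the top point with the same $\eta$.

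The top point belongs to $S_t$. By (13) we have $F(\eta)\ge-K|\eta|-U$, so all its coordinates satisfy
$$\xi_j-Z_j+2t=-K|\eta|+O(U^2), \tag{14}$$
uniformly in $\eta$. For any step other than $m$, the left side of (10) is thus at most $-(p-k-1)K|\eta|+O(U^2)$. The right side is at least $D-O(U^2)$, which is larger.

From $t$ to $t+1$, the right side of (11) decreases by at least $2(p-k-1)\ge3k$. Together with (13) this gives $S_{t+1}\subseteq S_t$. We now verify (3) for an integral vector $c=(y,c_1,\dots,c_r)\ne0$. Note that a decrease of the support function by $3$ is sufficient.

*Case 1: some $c_j$ is negative.* If $u\in S_{t+1}$, then decreasing $\xi_j$ by $3$ increases the left side of (11) by at most $3k$. The resulting point lies in $S_t$, and its value under $c$ is larger by at least $3$.

*Case 2: all $c_j\ge0$ and $c_1+\dots+c_r\ge2$.* Let $u\in S_{t+1}$. Then $\xi_j\le\varphi_j(\eta,t)-2$ for all $j$. If $m\ge1$, substituting these bounds into (10) for step $m$ at time $t+1$ gives
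$$\xi_i\le\psi(\eta)-2+2/p\le\psi(\eta)-3/2.$$
So the top point of $S_t$ over $\eta$ exceeds $u$ by at least $3/2$ in every coordinate $\xi_j$. Its value under $c$ is larger by at least $3$.

*Case 3: all $c_j\ge0$ and $c_1+\dots+c_r\le1$.* If the sum is zero, or if $|y|>K$, then $\delta_{S_t}(c)=\infty$ by (14). There remains $c^\top u=\xi_j+y\eta$ with $|y|\le K$. We claim that
$$\delta_{S_t}(c)=H_j^m(y)+Z_j-\omega_j^m-2t. \tag{15}$$
The inequality $\le$ follows from the definition of $\varphi_j$. Let $\eta$ be the slope of a line supporting $\operatorname{epi}H_j^m$ at $y$. Then $f_j^m(\eta)=H_j^m(y)-y\eta$. If $X_j$ is the target of step $m$, we take the line from (B3), which also gives $F(\eta)\ge f_j^m(\eta)$. In either case the top point over $\eta$ has $\xi_j=\varphi_j(\eta,t)$ and attains (15). The value (15) is an integer, and by (9) it decreases by at least two from $t$ to $t+1$. $\square$

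Proposition 4 requires polytopes, so we truncate the chain. Let $e_r$ be the unit vector of $\xi_r$. The translate $S_t-Z_re_r$ does not depend on $L$, and it is defined by integral inequalities with entries $O(U^7)$. By Proposition 1 there is a number $\rho=U^{O(1)}$, with $\rho\ge U^8$, such that each translate is generated by points of norm at most $\rho$ and integral rays of norm at most $\rho/3$. Put
$$\bar S_t=\{u\in S_t\mid\|u-Z_re_r\|_\infty\le(T+1-t)\rho\}.$$

These polytopes form a chain as well. If an integral $c$ is bounded on $S_t$, then its maximum is attained in $\bar S_t$, and (3) carries over. Otherwise one of the rays, say $u'$, has $c^\top u'\ge1$, and $u+3u'\in\bar S_t$ for all $u\in\bar S_{t+1}$. From now on, $\hat S_t$ denotes the lift of $\bar S_t$.

We record some points of $\hat S_T$. Let $z(\eta,\xi)$ be the point with
$$u=(\eta,0,\dots,0,\xi),\qquad w_i=M_i,\qquad s_i=-J_iW.$$
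Note that $z(0,0)\in B$. Write $f=f_r^{\bar m}$, and let $|\eta|\le3U$ and $\xi=f(\eta)+2L+1$. Then $\xi_r=\varphi_r(\eta,T)$, and $\xi_j=0\le\varphi_j(\eta,T)$ for $j<r$. Every coordinate satisfies $\xi_j=Z_j-2T+O(U^6)$. In particular $\|u-Z_re_r\|_\infty\le\rho$. By (12), every instruction has
$$\gamma-2T-g^\top u=2T+O(U^6)\ge2b.$$
For $\eta=0$ we have $g^\top u\ge0$, so assumption (4) holds. Moreover $-J_iW\le\sigma_i(T)$, and the numbers $J_iW$ add up to $b$. It follows that
$$z\big(\eta,\ f(\eta)+2L+1\big)\in\hat S_T\qquad\text{for }|\eta|\le3U. \tag{16}$$

### 5.4 The polytope

On $\hat S_0$, the coordinates of $u-Z_re_r$ and of $s$ are bounded in absolute value by $U^{O(1)}$, independently of $L$. For $s$ this follows from $s_i\le\sigma_i(0)$ and $\sum_{i\in I}s_i\ge g^\top u-\gamma$, since $Z_r$ cancels on the right. Choose $L=U^{O(1)}$ larger than these bounds, than $b$, and than all $\alpha_i+J_i\pi_i$.

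Let $P$ be defined by $x\in\Delta$, by (5) and (6), by the bounding tents
$$[-s_i;\,J_iW,L],\qquad[\pm\eta;\,0,L],\qquad[-\xi_j;\,0,L]\ \ (j\le r),\qquad[\xi_j;\,0,L]\ \ (j<r), \tag{17}$$
and by the tents
$$[\xi_r;\,0,Z_r+L],\qquad[\xi_j+y\eta;\,0,a+Z_j]\quad\big((y,a)\in X_j^0\big). \tag{18}$$
This is a polytope, and Proposition 4 applies to it. For the tents of the initial points we use (B2). The counts and size bounds of Theorem 5 are immediate. The offsets $\omega$ that occur in the system are obtained by arithmetic on the repetition counts, without running the program.

**Proposition 7.** *If $(y,a)\in X_j^m$ and $mD<t\le T$, then the tent*
$$[\xi_j+y\eta;\ b,\ a+Z_j-\omega_j^m-2t]$$
*is valid for $P^{(t)}$.*

*Proof.* All these heights are at least $U^6-O(U^2)\ge b$. By Proposition 2, validity at one time therefore implies validity at all later times up to $T$. For $m=0$ the claim follows from (18).

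For $m\ge1$, only the points computed in step $m$ need attention. Such a point $(y,a)$ of the target $X_i$ arises from points $(y_j,a_j)$ of the inputs, with $py=\sum_jy_j+v_1$ and $a=\lfloor(\sum_ja_j+v_2)/p\rfloor$. At time $t=mD$, add the tents of these points to the tent $[g^\top u;\,b,\Gamma(t)]$ from Proposition 4, and divide by $p$. By (10),
$$\Gamma(t)\le pZ_i-\sum_jZ_j-2(p-k)t+G_m.$$
Since $(k+1)b/p\le b$, we find that
$$\Big[\xi_i+y\eta;\ b,\ \frac1p\Big(\sum_ja_j+v_2\Big)+Z_i-\omega_i^m-2t\Big]$$
is valid for $P^{(t)}$. Proposition 2 gives the claim at time $t+1$. $\square$

*Proof of Theorem 5.* By Proposition 2, after $L$ rounds the tents (5) and (17) are valid with their heights lowered to their bases. Together with $x\in\Delta$ and $\xi_r\le0$, they then define the integral polytope $\Delta\times\frac13B\subseteq P$. The inequality $\xi_r\le0$ eventually follows from (18). Thus $P_I=\Delta\times\frac13B$. Put $\hat z=(\bar x,z(0,1)/3)$, which is not in $P_I$.

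i) By Proposition 7, the tent $[\xi_r;\,b,2L]$ is valid for $P^{(T)}$. Suppose that $[\xi_r;\,b',h']$ is valid in some round, where $b'$ is a positive multiple of $3$ and $h'\le2L$ is an integer. Form a convex combination with the first tent of (18), giving the latter a sufficiently small positive weight. The base becomes slightly smaller than $b'$, and the height keeps the integer part $h'$. By Proposition 2, the tent $[\xi_r;\,b'-3,h'-2]$ is valid in the next round. Once the base is zero, Proposition 2 applies directly. As $b\le L$, we arrive at $\xi_r\le0$ in round $T+L$.

ii) Here $f(0)\ge0$. By (16), Proposition 4 and convexity, $z(0,2L+1)\in R_T$. If $z(0,\xi)\in R_t$ for an integer $\xi\ge2$, then $z(0,\xi-2)\in R_{t+1}$ by Proposition 3. Indeed, if the coefficient of $\xi_r$ in $c$ is nonpositive, we compare with $z(0,0)\in B$. Otherwise we compare with the integral point $z(0,\xi)$. Hence $z(0,1)\in R_{T+L}$.

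iii) Consider the polygon $Q=\{(\eta,\xi)\mid z(\eta,\xi)\in R_T\}$, which is a plane section of $P^{(T)}$. It contains the origin and the points (16), so it is two-dimensional. By Proposition 7, it satisfies $\xi+y\eta\le a+2L+1$ for every $(y,a)\in X$. If $(y,a)$ is a vertex of $\operatorname{epi}H$, then $f(\eta)=a-y\eta$ on an interval of positive length. All breakpoints of $f$ lie in $[-2U,2U]$, so we may take this interval inside $[-3U,3U]$. By (16), the inequality defines an edge of $Q$. Thus $Q$ has at least $N$ edges, and they come from distinct facets of $P^{(T)}$. $\square$

## 6 Closures with exponentially many facets

Let $q(y)=\kappa y^2+q_1y+q_0$ have integer coefficients, with $\kappa\ge1$. For $Y\subseteq\mathbb Z$ write $q[Y]=\{(y,q(y))\mid y\in Y\}$. We generate many points of this parabola by repeatedly inserting midpoints, using the identity
$$q(y-h)+q(y+h)=2q(y)+2\kappa h^2. \tag{19}$$
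Every instruction shrinks the picture, so we start from a large copy.

**Proposition 8.** *Let $\nu\ge1$ be an integer and let $N=2^n$, $n\ge2$. There is a program of fixed shape, with six auxiliary registers, that appends to a register $X$ a set containing $\nu\,q[\mathbb Z\cap[-N,N]]$. The first coordinates of its initial points are at most $6\nu N^7$ in absolute value.*

*Let $X$ carry any profile whose epigraph contains $\nu\,q[\mathbb Z]$ and the initial content of $X$. Then, for every $K$, the auxiliary registers have profiles satisfying (B2) and (B3). Their values on $[-K,K]$ and all numbers in the program are polynomially bounded in $K$, $N$, $\nu$ and the absolute values of the coefficients of $q$.*

*Proof.* We say that three registers $A_0,A_1,A_2$ are in *state* $(\lambda,d)$ if
$$A_0\supseteq\lambda\,q\big[d\mathbb Z\cap[-N,N]\big],\qquad A_1\supseteq\lambda\,q\big[(d/2+d\mathbb Z)\cap[-N,N]\big],\qquad(0,-\lambda\kappa d^2/8)\in A_2.$$
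We start in state $(6\nu\cdot36^{n-1},N)$, which takes six points. The registers $A_0',A_1',A_2'$ are initially empty. The following loop is repeated $n-1$ times:
$$\begin{aligned}
&A_0':=\lfloor A_0/6\rfloor,\qquad A_0':=A_0'\cup\lfloor A_1/6\rfloor,\\
&A_1':=\lfloor(A_0+A_1+A_2)/12\rfloor,\qquad A_2':=\lfloor A_2/24\rfloor,\\
&A_i:=\lfloor A_i'/6\rfloor\qquad(i=0,1,2).
\end{aligned}$$

Suppose a pass starts in state $(\lambda,d)$ with $d\ge4$. If $y\in d/4+(d/2)\mathbb Z$ and $|y|\le N$, then $y\pm d/4$ lie in $[-N,N]$, one in $d\mathbb Z$ and one in $d/2+d\mathbb Z$. By (19), the two corresponding points and the point of $A_2$ add up to $2\lambda(y,q(y))$. So the primed registers reach state $(\lambda/6,d/2)$, and the unprimed ones reach state $(\lambda/36,d/2)$. All divisions of the designated points are exact. The final state is $(6\nu,2)$, and we append $\lfloor A_0/6\rfloor$ and $\lfloor A_1/6\rfloor$ to $X$.

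To state $(\lambda,d)$ we assign three profiles. The first two have the epigraphs $\operatorname{conv}\lambda\,q[d\mathbb Z]$ and $\operatorname{conv}\lambda\,q[d/2+d\mathbb Z]$. They are profiles because their vertices and slopes are integral. The third is
$$y\mapsto-\lambda\kappa d^2/8+\Lambda|y|,\qquad\Lambda=2\kappa(K+N+1)+|q_1|.$$
The number $\Lambda$ bounds the absolute slopes of the first two profiles on $[-K-1,K+1]$. The primed registers start with the zero profile. When a register is overwritten, it receives the profile of the state being formed.

For every instruction except the one that computes $A_1'$, condition (B3) holds by containment. For that instruction, take any $y_0\in d\mathbb Z$ and $y_1\in d/2+d\mathbb Z$. Their midpoint lies in $d/4+(d/2)\mathbb Z$, and $|y_0-y_1|\ge d/2$. By (19), the point
$$\tfrac1{12}\Big(\lambda(y_0,q(y_0))+\lambda(y_1,q(y_1))+(0,-\lambda\kappa d^2/8)\Big)$$
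lies in the new epigraph of $A_1'$. The second set in (B3) is the convex hull of these points plus the cone spanned by $(\pm1,\Lambda)$. A line supporting the new epigraph at a point with $|y|\le K$ has slope in $[-\Lambda,\Lambda]$. It therefore lies below this whole set. The bounds on the numbers are clear from the formulas. $\square$

**Theorem 9.** *For every $n\ge2$ there are a polytope $P\subseteq\mathbb R^{144}$, defined by $O(1)$ integral inequalities of size $O(n)$, and a number $t=2^{O(n)}$, such that $P^{(t)}$ has more than $2^n$ facets.*

*Proof.* Use Proposition 8 with $q(y)=y^2$, $\nu=1$ and $N=2^n$. The output register is initially empty and has the profile with epigraph $\operatorname{conv}q[\mathbb Z]$. We obtain a barrier with $K=6N^7$ and $U=N^{O(1)}$. The output contains $2N+1$ vertices of this epigraph, and Theorem 5 iii) applies.

There are seven registers. Seven instructions have $p-k=5$, and the other two have $p-k=9$ and $p-k=23$. The number of variables is $7+3+2(35+9+23)=144$. $\square$

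The integer hulls of these polytopes are products of triangles and segments. So the number of facets is bounded by a constant at both ends of the sequence of closures.

## 7 The complexity of the Chvátal rank

We store a bit at each point of a parabola by lowering the point by one unit or leaving it in place. For $\theta\in\mathbb Z$ let $q_\theta(y)=(10y+\theta)^2$. Let $\chi_Y$ be the indicator function of a set $Y\subseteq\mathbb Z$. The second differences of $q_\theta$ equal $200$, so the linear interpolation of $q_\theta-\chi_Y$ is a profile. A register *represents $Y$ with phase $\theta$ and radius $R$* if it has this profile and contains the points $(y,q_\theta(y)-\chi_Y(y))$ for all integers $|y|\le R$.

Let $N$ be a power of two. Proposition 8 with $\nu=10$ lets us prepare a register $E_\theta$ that contains $10\,q_\theta[\mathbb Z\cap[-N,N]]$ and whose profile has the epigraph $\operatorname{conv}10\,q_\theta[\mathbb Z]$.

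**Proposition 10.** *Let $X$ and $X'$, possibly the same register, represent $Y$ and $Y'$ with phase $\theta$ and radius $R\le N$. Let $\varepsilon,\iota\in\{-1,0,1\}$ and $c\in\{0,1\}$. Put $Y''=Y\cup Y'$ if $c=0$, and $Y''=Y\cap Y'$ if $c=1$. After the instruction*
$$X'':=\Big\lfloor\big(X+X'+E_{\theta+6\varepsilon}+(12\iota,\ c-60\varepsilon^2)\big)/12\Big\rfloor,$$
*the register $X''$ can be given a profile, satisfying (B3), with which it represents $Y''+\iota$ with phase $\theta+5\varepsilon-10\iota$ and radius $R-|\iota|$.*

*Proof.* We have $2q_\theta+10q_{\theta+6\varepsilon}=12q_{\theta+5\varepsilon}+60\varepsilon^2$. Fix $y\in\mathbb Z$. Add the vertices belonging to $y$ in the three input epigraphs, add $v$, and divide by $12$. The result is
$$\Big(y+\iota,\ \ q_{\theta+5\varepsilon}(y)+\frac{c-\chi_Y(y)-\chi_{Y'}(y)}{12}\Big). \tag{20}$$
Its second coordinate rounds down to $q_{\theta+5\varepsilon-10\iota}(y+\iota)-\chi_{Y''}(y)$. So $X''$ receives the required points.

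To check (B3), put $\bar y=10y+\theta$. At $y$, a profile of phase $\theta'$ has supporting lines of all slopes within distance $99$ of $20(10y+\theta')$. Dilation and translation do not change slopes. The slope $20\bar y+60\varepsilon$ is within distance $60$ of each of $20\bar y$, $20\bar y+120\varepsilon$ and $20\bar y+100\varepsilon$. It is thus a supporting slope at the three input vertices and at the output vertex. The line of this slope through (20) lies below the second set in (B3). The parallel line through the output vertex is not higher, and so has the required properties. $\square$

With $\varepsilon=\iota=0$ we obtain unions, intersections and copies of sets represented with phase $0$. To translate such a set by $\varepsilon=\pm1$, we apply the instruction twice with $X=X'$, first with $\iota=0$ and then with $\iota=\varepsilon$. The phase goes from $0$ to $5\varepsilon$ and back to $0$. These operations use only the registers $E_0$, $E_{\pm6}$ and $E_{\pm11}$.

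**Theorem 11.** *There are constants $d$ and $m$ such that the following problems are EXPTIME-hard under polynomial many-one reductions. The input consists of a polytope $P\subseteq\mathbb R^d$, defined by at most $m$ integral inequalities, and a number $t$ in binary.*

*i. Decide whether the Chvátal rank of $P$ is at most $t$.*

*ii. Decide whether a given rational point lies in $P^{(t)}$.*

*Moreover, there is an $\epsilon>0$ such that no deterministic algorithm solves either problem in time $O(2^{\epsilon\phi})$, where $\phi$ is the input size.*

*Proof.* Fix a set $\mathcal L$ of positive integers that is EXPTIME-hard, is decidable in time $2^{O(n)}$ on $n$-bit inputs, and is not decidable in time $O(2^n)$. One can take the disjoint union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem (Hartmanis & Stearns 1965).

Consider a Turing machine with one two-way infinite tape that starts on a blank tape and decides membership in $\mathcal L$ for $\ell=1,2,\dots$ in turn. If $\ell\in\mathcal L$, it puts a permanent mark, on a separate track, into the cell $\ell$ positions to the right of its starting cell. It has finished with $\ell$ after at most $\tau=(2\ell)^{\kappa}$ steps, for a constant $\kappa$. Given $\ell$, we number the cells so that the machine starts in cell $-\ell$. Then $\ell\in\mathcal L$ if and only if cell $0$ is marked at time $\tau$.

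As usual, we describe the configuration at time $n$ by a map $c_n:\mathbb Z\to\Sigma$, where the finite alphabet $\Sigma$ also records the head and its state. There is a fixed rule $\Phi$ with
$$c_{n+1}(y)=\Phi\big(c_n(y-1),c_n(y),c_n(y+1)\big).$$
For $a\in\Sigma$ define
$$Y_a(n)=\{y\mid c_n(y)=a,\ |y+\ell|\le n+2\},\qquad F^\pm(n)=\{-\ell\pm(n+1),\ -\ell\pm(n+2)\}.$$
Then $F^\pm(n+1)=F^\pm(n)\pm1$. The set $Y_a(n+1)$ equals
$$\bigcup_{\Phi(a_1,a_2,a_3)=a}\big(Y_{a_1}(n)+1\big)\cap Y_{a_2}(n)\cap\big(Y_{a_3}(n)-1\big),$$
together with $F^+(n+1)\cup F^-(n+1)$ if $a$ is the blank symbol. Indeed, the displayed union accounts for the cells within distance $n+1$ of the start, and the head has not reached any other cell. One move of the machine is thus a fixed sequence of unions, intersections and unit translations.

We now assemble a program. Let $N$ be a power of two of order $\tau$, to be specified below.

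1. Prepare $E_0,E_{\pm6},E_{\pm11}$ by Proposition 8, using separate auxiliary registers for each.
2. For each set $Y$ among the $Y_a(0)$ and $F^\pm(0)$, take a register with the profile interpolating $q_0-\chi_Y$ and the initial points $(y,q_0(y)-1)$, $y\in Y$. Append $q_0[\mathbb Z\cap[-N,N]]$ by Proposition 8, again with separate auxiliary registers. The register now represents $Y$ with phase $0$ and radius $N$.
3. Repeat $\tau$ times a loop that performs one move by Proposition 10 and copies the new sets back into the registers of step 2.
4. Write the union of the sets $Y_a(\tau)$, over the marked symbols $a$, to the output register.

Each pass in step 3 reduces the radius by at most a constant. We can therefore choose $N=O(\tau)$ so that the final radius is nonnegative. The shape of the program does not depend on $\ell$. Propositions 8 and 10 provide a barrier with bounds $K\le U=(2\ell)^{O(1)}$.

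If $\ell\in\mathcal L$, then the output contains $(0,-1)$. If $\ell\notin\mathcal L$, then the output represents a set $Y$ with $0\notin Y$, and its profile, which interpolates $100y^2-\chi_Y(y)$, is nonnegative. Theorem 5 yields $P$, $\hat z$ and $t=T+L$ with
$$\ell\in\mathcal L\iff P^{(t)}=P_I\iff\hat z\notin P^{(t)}.$$
Since EXPTIME is closed under complement, both problems are EXPTIME-hard. The size of the instance is linear in the size of $\ell$. For small enough $\epsilon$, an algorithm with running time $O(2^{\epsilon\phi})$ would therefore decide $\mathcal L$ in time $O(2^n)$, a contradiction. $\square$

**Remark 12.** Theorems 9 and 11 extend to all larger dimensions by adding variables that are fixed to zero. We have not tried to minimize the dimensions. Both constructions use exponentially many rounds. They do not decide whether, in fixed dimension, the number of facets of $P^{(t)}$ is bounded by a polynomial in the size of $P$ and the value of $t$.

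## References

Bhardwaj, A. & Narayanan, V. (2026), 'Split cuts in fixed integer dimensions', arXiv:2611.02169.

Bockmayr, A. & Eisenbrand, F. (1999), Cutting planes and the elementary closure in fixed dimension, Research Report MPI-I-99-2-008, Max-Planck-Institut für Informatik.

Bogart, T., Raymond, A. & Thomas, R. R. (2010), 'Small Chvátal rank', *Mathematical Programming* **124**, 45–68.

Chvátal, V. (1973), 'Edmonds polytopes and a hierarchy of combinatorial problems', *Discrete Mathematics* **4**, 305–337.

Chvátal, V., Cook, W. & Hartmann, M. (1989), 'On cutting-plane proofs in combinatorial optimization', *Linear Algebra and its Applications* **114/115**, 455–499.

Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y. & Grappe, R. (2015), 'Reverse Chvátal-Gomory rank', *SIAM Journal on Discrete Mathematics* **29**, 166–181.

Cook, W., Hartmann, M., Kannan, R. & McDiarmid, C. (1992), 'On integer points in polyhedra', *Combinatorica* **12**, 27–37.

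Cornuéjols, G., Lee, D. & Li, Y. (2020), 'On the rational polytopes with Chvátal rank 1', *Mathematical Programming* **179**, 21–46.

Del Pia, A. (2026), '0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems', arXiv:2610.10911.

Eisenbrand, F. (1999), 'On the membership problem for the elementary closure of a polyhedron', *Combinatorica* **19**, 297–300.

Gomory, R. E. (1958), 'Outline of an algorithm for integer solutions to linear programs', *Bulletin of the AMS* **64**, 275–278.

Hartmanis, J. & Stearns, R. E. (1965), 'On the computational complexity of algorithms', *Transactions of the AMS* **117**, 285–306.

Hrubeš, P. & Yehudayoff, A. (2021), Shadows of Newton polytopes, *in* '36th Computational Complexity Conference', LIPIcs 200, pp. 9:1–9:23.

Lenstra, H. W. (1983), 'Integer programming with a fixed number of variables', *Mathematics of Operations Research* **8**, 538–548.

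Schrijver, A. (1980), 'On cutting planes', *Annals of Discrete Mathematics* **9**, 291–296.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*, John Wiley.
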